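# Finite Exact Increment Formulas for Analytic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonlocal improvement of controls in linear-quadratic problems rests on an exact formula of the functional increment that uses finitely many conjugate variables. We characterize the free-endpoint problems having such a formula. The data are assumed analytic and the system strongly accessible; for sufficiency, the right-hand side must also grow at most linearly. The formula exists if and only if a Lie algebra of the problem, taken modulo the fields that do not affect the cost, is finite-dimensional. The least dimension of the conjugate system is then found exactly. If the algebra is infinite-dimensional, an approximate formula of order $d$ needs at least $d$ conjugate equations. The criterion is worked out for stationary linear systems and for Newton's equation.

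**Key words:** functional increment; nonlocal improvement; quasigradient; conjugate system; Lie algebra

## 1 Introduction

A gradient method decreases the cost only when its step is small. In some problems this restriction disappears, because the increment of the functional is exactly an integral whose integrand can be made nonpositive by a feedback. This property is called nonlocal improvement. For problems linear in the state it requires the usual conjugate vector [2,3]. Wang, Li and Srochko [1] obtained it for linear-quadratic problems (LQ-problems) by adding a symmetric conjugate matrix. How far can one go by adding further conjugate equations, of any form?

Each known extension to general nonlinear problems gives something up. The equality may be replaced by a one-sided estimate [4,5]. The conjugate variable may depend on the new trajectory, which leads to a boundary value problem [6]. Finally, the exact formulas of Pogodaev, Staritsyn and their coauthors [7,8] use a whole function on the phase space as the conjugate object. To our knowledge, no necessary condition for a finite-dimensional exact formula has been given.

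In this paper the question is answered under assumptions (A1)–(A3) below. An exact formula with finitely many conjugate variables exists precisely when a certain Lie algebra is finite-dimensional (Theorem 1). The problem then reduces to a terminal problem on a Lie group. If it is linear in the control, it is locally a bilinear problem with a nonlinear terminal cost. The necessity part allows the conjugate variables to be arbitrary continuous functionals of the old control. We also bound the size of approximate formulas (Theorem 2) and give explicit answers for two classes (Theorems 3 and 4). In particular, for the pendulum with a nonconstant terminal cost, the conjugate system of [1] is the smallest one of its order.

Lie-algebraic finiteness criteria of a similar kind occur in realization theory [9], filtering [10] and interest rate models [11]. The condition of Fliess and Kupka [12] for immersion into a bilinear system with linear output is more restrictive than ours. Our proofs borrow the orbit argument of Sussmann [13], the dimension count of Abelson [14] and the integration argument of Palais [15].

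We consider the problem

$$\Phi(u)=\varphi(x(t_1))+\int_T F(x,u,t)\,dt\to\min,\quad u\in V, \tag{1}$$

$$\dot x=f(x,u,t),\quad x(t_0)=x^0, \tag{2}$$

where $T=[t_0,t_1]$ and $x\in\mathbb R^n$. The set $V$ consists of the piecewise-continuous, right-continuous functions with values in a compact set $U\subset\mathbb R^r$. The following conditions are assumed throughout.

**(A1)** The function $\varphi$ is real analytic on $\mathbb R^n$. The functions $f,F$ are real analytic for $x\in\mathbb R^n$ and $(u,t)$ in a neighbourhood of $U\times T$. Every $u\in V$ generates a solution $x(t,u)$ on all of $T$.

**(A2)** The fields $\partial_t+\langle f(x,v,t),\nabla_x\rangle$, $v\in U$, generate a Lie algebra of rank $n+1$ at $(t_0,x^0)$ (strong accessibility).

The third condition is used only to construct exact formulas.

**(A3)** $\|f(x,v,t)\|\le C(1+\|x\|)$ on $\mathbb R^n\times U\times T$.

## 2 Finite formulas of the increment

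Let $R(t)=\{x(t,w):w\in V\}$. Denote by $p^u(t,x)$ the cost on $[t,t_1]$, including the terminal term, of the trajectory that starts from $x$ at time $t$ under the control $u$. The function $p^u(t,\cdot)$ is analytic near every point of $R(t)$. Differentiate in $t$ the cost of the control equal to $w$ before $t$ and to $u$ after $t$. This gives the known formula [7]

$$\Phi(w)-\Phi(u)=\int_T\sigma^u(t,x(t,w),w(t))\,dt, \tag{3}$$

$$\sigma^u(t,x,v)=\langle\nabla p^u(t,x),f(x,v,t)-f(x,u(t),t)\rangle+F(x,v,t)-F(x,u(t),t).$$

The construction of [1] replaces $-\nabla p^u$ by its linear Taylor polynomial $\psi+\Psi(x-x(t,u))$. In the LQ-problem this replacement is exact. We allow any other finite-dimensional data in place of $(\psi,\Psi)$.

**Definition** A *finite formula of size $m$* is an identity

$$\Phi(w)-\Phi(u)=\int_T E\big(t,x(t,w),x(t,u),\eta(t,u),u(t),w(t)\big)\,dt,\quad u,w\in V, \tag{4}$$

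with the following properties.

1) The map $\eta$ takes values in a smooth $m$-dimensional manifold. It is continuous in $t$, and continuous in $u$ for the $L^1$ norm.

2) The function $E(t,x,\bar x,\eta,\bar v,v)$ is continuous and vanishes for $v=\bar v$.

The formula is *generated by a conjugate system* if, in addition, $\dot\eta=h(t,x(t,u),\eta,u(t))$, where $h$ is continuous and locally Lipschitz in $\eta$. No restriction is placed on the boundary conditions.

By 2), any control $w$ that minimizes $E$ over $v\in U$ along its own trajectory satisfies $\Phi(w)\le\Phi(u)$.

**Remark 1** Exactness can be expressed through improvement alone. Let $q(t,x,\bar x,\eta)\in\mathbb R^r$ be a continuous quasigradient, and let $q(t)$ be its value along a pair $u,w$. For a continuous $b(t)$ put $\Phi_b(u)=\Phi(u)+\int_T\langle b,u\rangle dt$. Suppose that, for all $b,u,w$, the inequality $\langle q-b,w-u\rangle\ge0$ on $T$ implies $\Phi_b(w)\le\Phi_b(u)$, and the opposite inequality implies the opposite conclusion. Choosing $b(t)=q(t)$ gives (4) with $E=-\langle q,v-\bar v\rangle$. The converse is immediate.

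We now define the Lie algebra of the problem. Add a cost coordinate $z$, and put $y=(x,z)\in M=\mathbb R^{n+1}$,

$$\hat\varphi(y)=\varphi(x)+z,\qquad X_v=\partial_t+\langle f(x,v,t),\nabla_x\rangle+F(x,v,t)\partial_z .$$

The differences $X_v-X_{v'}$ and the iterated brackets of the $X_v$ have no $\partial_t$-component. Their restrictions to $t=t_1$ span a Lie algebra $\mathfrak l$ of analytic fields on $M$. For $Y\in\mathfrak l$ the function $Y\hat\varphi$ depends only on $x$.

Let $\mathcal O$ be the smallest $\mathfrak l$-invariant linear space of functions containing $\hat\varphi$. Let $\mathfrak n$ be the Lie algebra of all analytic fields on $M$ that annihilate $\mathcal O$. Clearly $[\mathfrak l,\mathfrak n]\subset\mathfrak n$. Put

$$\mathfrak a=\mathfrak l/(\mathfrak l\cap\mathfrak n),\qquad \mu=\dim\{\nabla_x(Y\hat\varphi):Y\in\mathfrak l\}.$$

Thus $\mu$ is the dimension of the function space $\mathfrak l\hat\varphi$ modulo constants.

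**Lemma 1** If (4) holds, then for $t<t_1$, $x\in R(t)$, $v\in U$,

$$E(t,x,x(t,u),\eta(t,u),u(t),v)=\sigma^u(t,x,v).$$

**Proof** Let $w_\varepsilon$ steer the system to $x$ on $[t_0,t)$, equal $v$ on $[t,t+\varepsilon)$, and equal $u$ afterwards. Compute $\Phi(w_\varepsilon)-\Phi(w_0)$ by (3) and by (4). In both cases the contributions of $[t_0,t)$ cancel and those of $[t+\varepsilon,t_1]$ vanish. Divide by $\varepsilon$ and let $\varepsilon\to0$. Lemma 1 is proved.

Fix $v_*\in U$ and write $X_*=X_{v_*}$. For a list $v_1,\dots,v_k\in U$ and small $s\in\mathbb R^k$, of arbitrary signs, put

$$\gamma_s=e^{s_kX_{v_k}}\circ\cdots\circ e^{s_1X_{v_1}}\circ e^{-(s_1+\dots+s_k)X_*}.$$

This map preserves $t$. We regard it as a local map of the slice $t=t_1$, that is, of $M$.

**Lemma 2** Let $\lambda=(\lambda_1,\dots,\lambda_N)$, where each $\lambda_j$ evaluates a partial derivative of a function at a point of $M$. Suppose that the vectors $\lambda(Y\hat\varphi)$, $Y\in\mathfrak l$, span $\mathbb R^N$. Then, for some list, the map $\Lambda(s)=\lambda(\hat\varphi\circ\gamma_s)$ is injective on an $N$-dimensional ball of vectors $s$ with positive components. The ball can be taken arbitrarily close to $0$.

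**Proof** For each list, $\Lambda$ is analytic near $0$ and attains its maximal rank on an open dense set. Choose a list for which this rank $\rho$ is largest. Take a positive $s^*$ at which the rank is $\rho$, so small that the vectors $\lambda(Y(\hat\varphi\circ\gamma_{s^*}))$, $Y\in\mathfrak l$, still span $\mathbb R^N$. A small neighbourhood of $s^*$ is mapped onto a $\rho$-dimensional submanifold $S$.

Let $\gamma'_{s'}$ correspond to another list. The composition $\gamma_s\circ\gamma'_{s'}$ is again a map of the same type, for the joined list with $v_*$ inserted. Hence

$$(s,s')\mapsto\lambda(\hat\varphi\circ\gamma_s\circ\gamma'_{s'})$$

has rank at most $\rho$ near $0$ and, by analyticity, near $(s^*,0)$. Its rank at $(s^*,0)$ equals $\rho$. By the constant rank theorem, it maps a neighbourhood of $(s^*,0)$ into $S$.

Let $Y$ be a difference $X_v-X_*$ or an iterated bracket. There are a list and a curve $s'(\varepsilon)$ with $s'(0)=0$ such that, for analytic $\theta$,

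$$\theta\circ\gamma'_{s'(\varepsilon)}=\theta\pm\varepsilon^\ell Y\theta+O(\varepsilon^{\ell+1}),$$

together with all derivatives. For a difference take $e^{\varepsilon X_v}\circ e^{-\varepsilon X_*}$ and $\ell=1$. For a bracket of length $\ell$ take the iterated commutator of the flows.

With $\theta=\hat\varphi\circ\gamma_{s^*}$, it follows that $\lambda(Y\theta)$ is tangent to $S$. These vectors span $\mathbb R^N$, so $\rho=N$. The inverse function theorem on a suitable $N$-dimensional plane through $s^*$ gives the ball. Lemma 2 is proved.

We also use Krener's theorem [16]. If a family of fields has full Lie rank $n+1$ at a point, then some composition of $n+1$ of their flows has rank $n+1$ with respect to the times, at arbitrarily small positive times. Apply it to (A2) and prolong the last arc. For each $\tau>t_0$ in $T$ we obtain a piecewise-constant control on $[t_0,\tau)$ with switching times $\tau_1<\dots<\tau_n$ for which the vectors $\partial x(\tau)/\partial\tau_i$ are independent. Call such a control *regular*. Its endpoint lies in $\operatorname{int}R(\tau)$.

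Fix $\tau\in(t_0,t_1)$ and a control $\bar w$ on $[t_0,\tau)$. For small positive $s$ define the test control $u_s$ as follows. It equals $\bar w$ on $[t_0,\tau)$ and $v_*$ on $[\tau,t_1-\sum s_i)$, and then takes the values $v_1,\dots,v_k$ for times $s_1,\dots,s_k$. If $\Gamma_t$ denotes the flow of $X_*$ from time $t$ to time $t_1$, then

$$z+p^{u_s}(\tau,x)=\hat\varphi\big(\gamma_s(\Gamma_\tau(x,z))\big). \tag{5}$$

The map $s\mapsto u_s$ is continuous in $L^1$.

**Lemma 3** A finite formula of size $m$ satisfies $\mu\le nm$. If it is generated by a conjugate system, then $\mu\le m$.

**Proof** Take a regular control on $[t_0,\tau)$ with switching times $\tau_1,\dots,\tau_n$. Replace its initial part on $[t_0,\tau_0)$, $\tau_0<\tau_1$, by a control regular on that interval. Denote the result by $\bar w$ and its trajectory by $\bar x$. Then $\bar x(t)\in\operatorname{int}R(t)$ for $t\ge\tau_0$. If $\tau_0$ is close to $t_0$, the vectors $\partial\bar x(\tau)/\partial\tau_i$, $1\le i\le n$, remain independent.

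Let $\xi_i$ be the field

$$f(\cdot,\bar w(\tau_i-0),\tau_i)-f(\cdot,\bar w(\tau_i),\tau_i),$$

transported from time $\tau_i$ to time $\tau$ by the flow of $\bar w$. We have $\xi_i(\bar x(\tau))=\partial\bar x(\tau)/\partial\tau_i$. Choose a neighbourhood $\mathcal W$ of $\bar x(\tau)$ on which the $\xi_i$ form a frame and $\Gamma_\tau$ is defined. Take it so small that its preimage at each time $\tau_i$ lies in $R(\tau_i)$.

Suppose that

$$\eta(\tau_i,u_s)=\eta(\tau_i,u_{s'}),\quad i=1,\dots,n, \tag{6}$$

and put $D=p^{u_s}-p^{u_{s'}}$. The two controls and their trajectories coincide before $\tau$. Lemma 1 therefore gives $\sigma^{u_s}(\tau_i,x,v)=\sigma^{u_{s'}}(\tau_i,x,v)$ on $R(\tau_i)$. Take $v=\bar w(\tau_i-0)$. Since $D$ is constant along the trajectories of $\bar w$ up to time $\tau$, we obtain

$$\langle\nabla D(\tau,x),\xi_i(x)\rangle=0,\quad x\in\mathcal W,\quad i=1,\dots,n.$$

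Hence $\nabla D(\tau,\cdot)=0$ on $\mathcal W$.

Let $N\le\mu$ be finite. Analytic functions independent modulo constants remain so on every open set. Thus there are $N$ functionals satisfying the hypothesis of Lemma 2, each evaluating a first derivative at a point of $\Gamma_\tau(\mathcal W\times\mathbb R)$. By (5), the equalities (6) imply $\Lambda(s)=\Lambda(s')$. On the ball of Lemma 2 this gives $s=s'$.

Consequently $s\mapsto(\eta(\tau_i,u_s))_{i\le n}$ is a continuous injection of an $N$-dimensional ball into a manifold of dimension $nm$. Invariance of domain gives $N\le nm$.

For a conjugate system, the equality $\eta(\tau,u_s)=\eta(\tau,u_{s'})$ implies (6) by uniqueness of solutions. Then $s\mapsto\eta(\tau,u_s)$ is already injective, and $N\le m$. Lemma 3 is proved.

**Lemma 4** The number $\mu$ is finite if and only if $\dim\mathfrak a$ is finite.

**Proof** The space $\mathfrak l\hat\varphi$ is a linear image of $\mathfrak a$, which proves one direction.

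Let $\mu<\infty$. The analytic functions $\theta$ with $\dim\mathfrak l\theta<\infty$ form a linear space containing $\hat\varphi$. This space is $\mathfrak l$-invariant. Indeed, the identity $YZ\theta=ZY\theta+[Y,Z]\theta$ gives

$$\mathfrak l(Z\theta)\subset Z(\mathfrak l\theta)+\mathfrak l\theta,\quad Z\in\mathfrak l.$$

Hence it contains $\mathcal O$.

Choose $\theta_1,\dots,\theta_k\in\mathcal O$ with $d\theta_1\wedge\dots\wedge d\theta_k\not\equiv0$ and $k$ maximal. On an open dense set every $d\theta$, $\theta\in\mathcal O$, is a pointwise combination of the $d\theta_j$. A field annihilating all $\theta_j$ therefore belongs to $\mathfrak n$. Thus $Y\mapsto(Y\theta_1,\dots,Y\theta_k)$ embeds $\mathfrak a$ into a finite-dimensional space. Lemma 4 is proved.

**Lemma 5** Let (A3) hold and $\dim\mathfrak a<\infty$. Let $G$ be the simply connected Lie group whose algebra of right-invariant fields is $\mathfrak a$. There are a continuous map $\Omega:T\times U\to T_eG$ and an analytic function $P$ on $G\times M$ such that

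$$z+p^u(t,x)=P\big(g(t,u),\Gamma_t(x,z)\big),\qquad \dot g=-g\,\Omega(t,u(t)),\quad g(t_1)=e. \tag{7}$$

Moreover, $G$ has a closed subgroup $G_0$ of codimension $\mu$ such that $P(g_0g,\cdot)-P(g,\cdot)$ is constant for all $g_0\in G_0$, $g\in G$.

**Proof** Put $\bar{\mathfrak l}=\mathfrak l+\mathfrak n$, so that $\mathfrak a=\bar{\mathfrak l}/\mathfrak n$.

1) *A closure property.* Let the fields $Z_s$ depend analytically on $(s,y)$, with $s$ in an interval. Suppose that all their $s$-derivatives at one value of $s$ lie in $\bar{\mathfrak l}$. Then $Z_s\in\bar{\mathfrak l}$ for all $s$.

To see this, choose a basis $Y_i$ modulo $\mathfrak n$ and functionals $Z\mapsto Z\theta_j(y_j)$, $\theta_j\in\mathcal O$, that serve as coordinates on $\mathfrak a$. Define analytic functions $a_i(s)$ so that these functionals vanish on $Z_s-\sum a_i(s)Y_i$. For any $\theta\in\mathcal O$ and $y\in M$, the analytic function $(Z_s-\sum a_i(s)Y_i)\theta(y)$ of $s$ has zero Taylor series. So it vanishes, as required.

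In particular, if $Y,Z\in\bar{\mathfrak l}$ and $Z$ is complete, then $(e^{sZ})_*Y\in\bar{\mathfrak l}$. Its class is $e^{-s\,\mathrm{ad}Z}$ applied to the class of $Y$.

2) *Complete generators.* By (A3), each $\Gamma_t$ is a diffeomorphism of $M$, and the fields

$$Z_{t,v}=(\Gamma_t)_*\big((X_v-X_*)|_t\big)$$

are complete. Their $t$-derivatives at $t_1$ are the restrictions of $(\mathrm{ad}X_*)^j(X_v-X_*)$, $j\ge0$, and these generate $\mathfrak l$. By 1), $Z_{t,v}\in\bar{\mathfrak l}$. Let $\Omega(t,v)$ be its class. The coordinates used in 1) show that $\Omega$ is continuous.

The span of the classes of complete fields is invariant under $e^{s\,\mathrm{ad}Z}$ for complete $Z$, so it is a subalgebra. It contains $\Omega(t,v)$ and its $t$-derivatives, so it equals $\mathfrak a$. Choose complete fields $Z_1,\dots,Z_k\in\bar{\mathfrak l}$ whose classes form a basis.

3) *Integration.* Let $\mathcal H$ be the group generated by the flows of the complete fields in $\bar{\mathfrak l}$. By 1) it preserves $\mathfrak n$. Hence it preserves the space $\bar{\mathcal O}\ni\hat\varphi$ of analytic functions annihilated by $\mathfrak n$. The elements of $\mathcal H$ fixing every function in $\bar{\mathcal O}$ form a normal subgroup $\mathcal N$.

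Consider a product $\gamma=e^{s_1Y_1}\circ\dots\circ e^{s_jY_j}$ of such flows, with times depending smoothly on a parameter. Its velocity field is

$$\sum_i \dot s_i\,(e^{s_1Y_1}\circ\dots\circ e^{s_{i-1}Y_{i-1}})_*Y_i .$$

By 1), the class of this field is the velocity $\dot gg^{-1}$ of $g=\exp(s_1Y_1)\cdots\exp(s_jY_j)$ in $G$, which is given by the same expression. So if $g$ is constant, the velocity of $\gamma$ lies in $\mathfrak n$, and $\gamma$ is constant modulo $\mathcal N$.

For small $s$ define

$$\alpha\big(\exp(s_1Z_1)\cdots\exp(s_kZ_k)\big)=e^{s_1Z_1}\circ\dots\circ e^{s_kZ_k}\ \bmod\mathcal N.$$

Apply the preceding observation to $\alpha(g)\alpha(g')\alpha(gg')^{-1}$ along a short path from $(e,e)$ to $(g,g')$. It shows that $\alpha$ is a local homomorphism. In the same way, $\alpha(\exp sZ)=e^{sZ}\bmod\mathcal N$ for complete $Z\in\bar{\mathfrak l}$ and small $s$.

A local homomorphism of a simply connected group into an abstract group extends to a homomorphism [17, Ch. II]. We obtain $\alpha:G\to\mathcal H/\mathcal N$, and the last equality holds for all $s$.

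4) *The function $P$.* Put $P(g,y)=\hat\varphi(\alpha(g)y)$. This is well defined, and the local expression for $\alpha$ shows that it is analytic. Differentiating along $g\exp(sZ)$ and $\exp(sZ)g$ gives

$$P_g(g,y)[gZ]=\big(ZP(g,\cdot)\big)(y),\qquad P_g(g,y)[Zg]=(Z\hat\varphi)(\alpha(g)y). \tag{8}$$

These identities hold for complete $Z$ and for $Z\in\mathfrak n$, hence by linearity on $\bar{\mathfrak l}$.

If $y(t)$ is a trajectory of $u$, then $\tilde y(t)=\Gamma_ty(t)$ satisfies $\dot{\tilde y}=Z_{t,u(t)}(\tilde y)$. By the first identity in (8), $P(g(t,u),\tilde y(t))$ is constant. Its value at $t_1$ is $\hat\varphi(y(t_1))$, which proves (7).

Finally, let $G_0$ consist of those $g$ for which $P(g,\cdot)-\hat\varphi$ is constant. It is a closed subgroup with the stated invariance. By the second identity in (8), its Lie algebra consists of the classes of those $Z$ for which $Z\hat\varphi$ is constant. Its codimension is therefore $\mu$. Lemma 5 is proved.

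**Theorem 1** Under (A1)–(A3), the following statements are equivalent:

1) the problem (1), (2) has a finite formula;

2) it has a finite formula generated by a conjugate system;

3) $\mu<\infty$;

4) $\dim\mathfrak a<\infty$.

When they hold, the least size in 2) equals $\mu$. Moreover, $\Phi(u)=\Theta(g(t_1))$ for an analytic function $\Theta$ on $G$, where

$$\dot g=\Omega(t,u(t))\,g,\quad g(t_0)=e. \tag{9}$$

The implications $2)\Rightarrow1)\Rightarrow3)\Leftrightarrow4)$ do not require (A3).

**Proof** The last assertion follows from Lemmas 3 and 4.

Let 4) hold. The equation in (7) is left-invariant, so it defines a conjugate system on the $\mu$-dimensional manifold $G_0\backslash G$. By Lemma 5, $\nabla p^u(t,x)$ is a continuous function of $t$, $x$ and $\eta=G_0\,g(t,u)$. Substitution into (3) gives a formula of size $\mu$. By Lemma 3 no smaller size is possible in 2).

The element $g(t_0,u)$ in (7) is the endpoint of (9). It remains to put $\Theta(g)=P(g,\Gamma_{t_0}(x^0,0))$. Theorem 1 is proved.

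**Remark 2** If $f,F$ are affine in $u$, so is $\Omega$. By Ado's theorem, $G$ is locally isomorphic to a matrix group. Near any given control, (9) is then a bilinear matrix system with an analytic terminal cost.

The class in Theorem 1 contains problems that are not linear-quadratic. For example, the system $\dot x_1=\cos x_3$, $\dot x_2=\sin x_3$, $\dot x_3=u$, $|u|\le1$, has $\dim\mathfrak l=3$ when $F=0$. Three conjugate variables suffice for every analytic terminal cost.

## 3 The size of approximate formulas

Keep conditions 1) and 2) of the Definition. Say that a formula has *order $d$* if, for each fixed $u$, the equality (4) holds with a remainder $O(\|w-u\|_{L^1}^{d+1})$ as $w\to u$. The usual conjugate vector gives order 1, and the pair $(\psi,\Psi)$ of [1] gives order 2. Put

$$\mu_d=\max_{x\in\mathbb R^n}\ \dim\big\{\big(\partial^\beta(Y\hat\varphi)(x)\big)_{1\le|\beta|\le d}:Y\in\mathfrak l\big\}.$$

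**Theorem 2** Let (A1), (A2) hold. Every formula of order $d$ generated by a conjugate system has size

$$m\ge\mu_d\ge\min(d,\mu).$$

There is always such a formula of size $\binom{n+d}{d}-1$.

**Proof** By analyticity, the maximum defining $\mu_d$ is attained on an open dense set. Take a regular control $\bar w$ on $[t_0,\tau)$, with vector of switching times $\bar\vartheta$ and endpoint $\bar x$. Shift these times slightly so that the $x$-component of $\bar y=\Gamma_\tau(\bar x,0)$ lies in that set. Apply Lemma 2 to $N=\mu_d$ suitable derivatives at $\bar y$, of orders between 1 and $d$.

Suppose that $\eta(\tau,u_s)=\eta(\tau,u_{s'})$. Then the two conjugate solutions coincide on $[t_0,\tau]$. In both controls replace $\bar\vartheta$ by a nearby vector $\vartheta$, and denote the new state at time $\tau$ by $x_\vartheta$. The integrals in (4) for these two variations extend over $[t_0,\tau)$ only, and they are equal. Subtracting the two formulas gives

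$$D(x_\vartheta)-D(\bar x)=O(\|\vartheta-\bar\vartheta\|^{d+1}),\qquad D=p^{u_s}(\tau,\cdot)-p^{u_{s'}}(\tau,\cdot).$$

The map $\vartheta\mapsto x_\vartheta$ is a local diffeomorphism. So all derivatives of $D$ of orders $1,\dots,d$ vanish at $\bar x$. By (5), $\Lambda(s)=\Lambda(s')$. Hence $s\mapsto\eta(\tau,u_s)$ is injective on the ball of Lemma 2, and $m\ge\mu_d$.

Next, take $k=\min(d,\mu)$ functions $\theta_i\in\mathfrak l\hat\varphi$ independent modulo constants. Choose $k+1$ points on which $1,\theta_1,\dots,\theta_k$ are independent, and a polynomial curve $c$ through them. The analytic functions $(\theta_i\circ c)'$ are independent, so their Wronskian is nonzero somewhere. Its entries are linear combinations of the derivatives of $\theta_i$ of orders $1,\dots,k$, with coefficients independent of $i$. Therefore $\mu_d\ge k$.

For the upper bound put $p_\beta(t)=\partial^\beta p^u(t,x(t,u))$, $1\le|\beta|\le d$. Differentiating the equation $p^u_t+\langle\nabla p^u,f\rangle+F=0$ gives the closed system

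$$\dot p_\beta=-\sum_{0\ne\kappa\le\beta}\binom{\beta}{\kappa}\sum_{i=1}^n p_{\beta-\kappa+e_i}\,\partial^\kappa f_i-\partial^\beta F,\qquad p_\beta(t_1)=\partial^\beta\varphi(x(t_1,u)).$$

In (3), replace $p^u$ by its Taylor polynomial of degree $d$ at $x(t,u)$. The error is

$$O\big(\|x(\cdot,w)-x(\cdot,u)\|_C^{\,d}\,\|w-u\|_{L^1}\big)=O(\|w-u\|_{L^1}^{d+1}).$$

Theorem 2 is proved.

**Corollary** Under (A1)–(A3), if a conjugate system of dimension $m$ gives a formula of order $m+1$, then one of dimension at most $m$ gives an exact formula.

Indeed, $\min(m+1,\mu)\le m$ forces $\mu\le m$, and Theorem 1 applies.

**Remark 3** The lower bound in Theorem 2 remains valid if the integrand depends on the whole histories of $u,w,\eta$ up to time $t$, provided it vanishes when $w(t)=u(t)$. The proof is unchanged. Thus auxiliary equations integrated forward together with the new trajectory do not help.

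## 4 Linear systems and Newton's equation

First consider the stationary problem

$$\dot x=Ax+Bu,\qquad F=F_0(x)+\langle F_1(x),u\rangle, \tag{10}$$

where $(A,B)$ is controllable and $U$ has nonempty interior. Let $\mathcal P$ be the space of real functions that are finite sums

$$\sum_j Q_j(x)e^{\langle\nu_j,x\rangle},\qquad \nu_j\in\mathbb C^n,\quad A^{\mathrm T}\nu_j=0,$$

with polynomials $Q_j$. Write $L_v=\langle Ax+Bv,\nabla\rangle$ and $F_v=F(\cdot,v)$.

**Theorem 3** For analytic $F_0,F_1,\varphi$, the problem (1), (10) has a finite formula if and only if there is an analytic function $W$ with $F_v-L_vW\in\mathcal P$ for all $v\in U$. For $\det A\ne0$ this means that the integrand is a polynomial up to a total derivative.

**Proof** Denote by $\partial_c$ the derivative along $c\in\mathbb R^n$. We have

$$[\partial_c+\theta\partial_z,\;X_v]=\partial_{Ac}+(\partial_cF_v-L_v\theta)\partial_z, \tag{11}$$

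$$[\partial_c+\theta\partial_z,\;\partial_{c'}+\theta'\partial_z]=(\partial_c\theta'-\partial_{c'}\theta)\partial_z. \tag{12}$$

So every field in $\mathfrak l$ has the form $\partial_c+\theta(x)\partial_z$. All $c$ occur, by controllability. Conditions (A1)–(A3) hold.

Suppose $\mu<\infty$. The space $\mathcal Z=\{\theta:\theta\partial_z\in\mathfrak l\}$ lies in $\mathfrak l\hat\varphi$, so it is finite-dimensional. By (11) and (12), it is invariant under all $L_v$ and $\partial_c$. Decompose its complexification into joint generalized eigenspaces of the commuting operators $\partial_c$. Each consists of functions $Q(x)e^{\langle\nu,x\rangle}$ with a fixed $\nu$. If $A^{\mathrm T}\nu\ne0$, the operator $L_v$ keeps $\nu$ and raises the degree of $Q$, contradicting finite dimension. Hence $\mathcal Z\subset\mathcal P$.

A closed form of positive degree with coefficients in $\mathcal P$ has a primitive with coefficients in $\mathcal P$. For the component with $\nu=0$ this is the polynomial Poincaré lemma. For a component $\omega$ with $\nu\ne0$, choose $c$ with $\langle\nu,c\rangle\ne0$. Then $\partial_c$ is invertible on that component, and Cartan's formula gives $\omega=d(\partial_c^{-1}\iota_c\omega)$.

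Choose $\theta_c$, linear in $c$, with $\partial_c+\theta_c\partial_z\in\mathfrak l$. By (12), the differential of the 1-form $c\mapsto\theta_c$ has coefficients in $\mathcal P$. Therefore $\theta_c\equiv\partial_cW$ modulo $\mathcal P$ for some analytic $W$. The space $\mathcal P$ is $L_v$-invariant, so (11) gives

$$\partial_cF_v\equiv\partial_{Ac}W+L_v\partial_cW=\partial_c(L_vW)\pmod{\mathcal P}.$$

Taking a primitive once more, we obtain $F_v-L_vW\in\mathcal P$.

Conversely, replace $\varphi$ by $\varphi+W$ and $F_v$ by $F_v-L_vW$. This changes $\Phi$ by a constant. The new integrands are affine in $v$, so they involve finitely many exponents and polynomials of bounded degree. They lie in a finite-dimensional subspace of $\mathcal P$ invariant under all $\partial_c$ and $L_v$. By (11) and (12), the new algebra $\mathfrak l$ is finite-dimensional, and Theorem 1 applies. Theorem 3 is proved.

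For instance, the integrand $\cos x$ admits a finite formula for $\dot x=u$, but not for $\dot x=-x+u$.

Now consider Newton's equation with a terminal cost:

$$\dot x_1=x_2,\quad \dot x_2=a(x_1)+u,\quad |u|\le1,\quad F=0. \tag{13}$$

**Theorem 4** Let $a,\varphi$ be analytic, let $\varphi$ be nonconstant, and let all admissible trajectories exist on $T$. The problem (1), (13) has a finite formula if and only if $a$ is affine. Otherwise, for every $d\ge1$, the least dimension of a conjugate system giving order $d$ is exactly $d(d+3)/2$.

**Proof** Write

$$\{\theta,K\}=\theta_{x_1}K_{x_2}-\theta_{x_2}K_{x_1},\qquad Y_K=\{\cdot,K\},\qquad L=x_2\partial_1+a\,\partial_2.$$

The algebra $\mathfrak l$ contains $\partial_1,\partial_2$, so (A2) holds. For affine $a$ it consists of constant fields, and Theorem 1 applies.

Let $a$ be nonaffine, and put $\mathcal K=\{K:Y_K\in\mathfrak l\}$. Since $[L,Y_K]=Y_{LK}$, this space is closed under $L$ and under the Poisson bracket. It contains $1,x_1,x_2$, so it is also closed under $\partial_1,\partial_2$. In particular it contains

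$$a=Lx_2,\quad a',\quad La=x_2a',\quad L^2a=x_2^2a''+aa',\quad \{a,La\}=(a')^2 .$$

We claim that the functions of $x_1$ alone in $\mathcal K$ form a space of dimension at least 4. Otherwise this space is spanned by $1,x_1,a$, and $a'-\kappa a$ is affine for some $\kappa$.

If $\kappa\ne0$, then $a$ is a nonzero multiple of $e^{\kappa x_1}$ plus an affine function. So $(a')^2$ contains $e^{2\kappa x_1}$, a contradiction.

If $\kappa=0$, then $a$ is quadratic and $x_1x_2\in\mathcal K$. The space $\mathcal K$ is then invariant under $x_1\partial_1-x_2\partial_2$. This operator has distinct eigenvalues on the monomials of $L^2a$. Hence $x_1^3\in\mathcal K$, again a contradiction. The claim follows.

Fix a point $x^*$ with $a''(x_1^*)\ne0$ and $\nabla\varphi(x^*)\ne0$, and put $\delta=x-x^*$. Let $\mathcal K_k$ be the space of Taylor forms of degree $k$ of those elements of $\mathcal K$ whose terms of lower degree at $x^*$ vanish. Then $\{\mathcal K_j,\mathcal K_k\}\subset\mathcal K_{j+k-2}$ for $j,k\ge2$.

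The quadratic parts of $a,La,L^2a$ are triangular with respect to $\delta_1^2,\delta_1\delta_2,\delta_2^2$, with nonzero diagonal. Affine terms can be subtracted, so $\mathcal K_2$ contains all quadratic forms. By the claim, some nonzero element of $\mathcal K$ vanishes to order at least 3 at $x^*$. Differentiating it if necessary, we get $\mathcal K_3\ne0$.

The algebra $\mathcal K_2\cong\mathfrak{sl}_2$ acts irreducibly on the forms of each degree. Thus every nonzero $\mathcal K_k$ contains all forms of degree $k$. Since $\{\delta_1^3,\delta_2^k\}\ne0$, induction shows that this holds for every $k$. Consequently every finite jet at $x^*$ is the jet of an element of $\mathcal K$.

Because $\nabla\varphi(x^*)\ne0$, the equation $\{\varphi,K\}=\theta$ is solvable near $x^*$ for every analytic $\theta$. The $d$-jet of its left side depends only on the $(d+1)$-jet of $K$. Hence the functions $Y_K\varphi$, $K\in\mathcal K$, have arbitrary $d$-jets at $x^*$, and

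$$\mu_d=\binom{d+2}{2}-1=\frac{d(d+3)}2 .$$

In particular $\mu=\infty$. The assertions now follow from Lemma 3 and Theorem 2. Theorem 4 is proved.

For $d=2$ this gives five equations, which is the number of independent entries of $(\psi,\Psi)$ in [1].

## 5 Conclusion

Under (A1)–(A3), nonlocal improvement by a finite exact formula is possible precisely for the problems with a finite-dimensional algebra $\mathfrak a$. For these problems Lemma 5 supplies a conjugate system of least dimension. For all others, the dimension of the conjugate system must grow with the order of approximation. For Newton's equation with a nonaffine force, the Taylor hierarchy that begins with the gradient and the quasigradient is optimal at every order.

The results concern equalities, or equivalently the two-sided improvement of Remark 1 when the integrand is linear in the control increment. They do not exclude monotone methods based on one-sided estimates [4,5] or on conjugate variables that depend on the new control [6]. They show that, outside the class found here, no finite conjugate system can replace such devices by an exact formula. Nonanalytic data, and sufficiency without (A3), are not treated.

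## References

1 Wang Ling, Li Jianguo and Srochko V A. Quasigradient methods for solving optimal control problems. Control Theory and Applications, 1999, 16(3)

2 Srochko V A. Iterative Methods for Solving Optimal Control Problems. Moscow: Fizmatlit, 2000 (in Russian)

3 Krotov V F. Global Methods in Optimal Control Theory. New York: Marcel Dekker, 1996

4 Konnov A I and Krotov V F. On global methods for the successive improvement of control processes. Autom. Remote Control, 1999, 60(10): 1427–1436

5 Salomon J and Turinici G. A monotonic method for solving nonlinear optimal control problems. arXiv:0906.3361, 2009

6 Buldaev A S. Perturbation Methods in Problems of Improvement and Optimization of Control Systems. Ulan-Ude: Buryat State University, 2008 (in Russian)

7 Pogodaev N I and Staritsyn M V. Exact formulae for the increment of the objective functional and necessary optimality conditions, alternative to Pontryagin's maximum principle. Sbornik: Mathematics, 2024, 215(6): 790–822

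8 Chertovskih R, Pogodaev N, Staritsyn M and Aguiar A P. Exact cost-increment formula for optimal control of semilinear evolution equations. arXiv:2603.16383, 2026

9 Fliess M. Réalisation locale des systèmes non linéaires, algèbres de Lie filtrées transitives et séries génératrices non commutatives. Invent. Math., 1983, 71: 521–537

10 Hazewinkel M and Marcus S I. On Lie algebras and finite dimensional filtering. Stochastics, 1982, 7: 29–62

11 Björk T and Svensson L. On the existence of finite-dimensional realizations for nonlinear forward rate models. Math. Finance, 2001, 11(2): 205–243

12 Fliess M and Kupka I. A finiteness criterion for nonlinear input-output differential systems. SIAM J. Control Optim., 1983, 21(5): 721–728

13 Sussmann H J. Orbits of families of vector fields and integrability of distributions. Trans. Amer. Math. Soc., 1973, 180: 171–188

14 Abelson H. Lower bounds on information transfer in distributed computations. J. ACM, 1980, 27(2): 384–392

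15 Palais R S. A Global Formulation of the Lie Theory of Transformation Groups. Mem. Amer. Math. Soc., No. 22, 1957

16 Krener A J. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. SIAM J. Control, 1974, 12(1): 43–52

17 Chevalley C. Theory of Lie Groups I. Princeton: Princeton University Press, 1946
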